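\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SIS}{\widehat{\Theta}_t^{{\rm SIS}}}
\newcommand{\SIR}{\widehat{\Theta}_t^{{\rm SIR}}}
\newcommand{\ISIR}{\widehat{\Theta}_t^{\textup{I-SIR}}}
\newcommand{\SR}[1]{\widehat{\Theta}_t^{{\rm SR},#1}}
\newcommand{\NSSR}[1]{\widehat{\Theta}_t^{{\rm NSSR},#1}}

\title{A short proof of the variance ordering for semi-independent resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-independent resampling is a particle filtering scheme which redraws
$k$ of the $N$ candidate particles between two successive selections.
Lamberti, Petetin, Desbouvries and Septier proved that increasing $k$
preserves the mean of the resulting estimate and cannot increase its variance.
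We give a simpler proof.
Redrawing a particle amounts to adding uniform noise, modulo one,
to the random number which generated it.
Parseval's identity then gives the variance exactly,
as a sum in which every term is nonincreasing in $k$.
The same computation covers the parallelized scheme.
\end{abstract}

\section{Introduction and background}
\label{intro}

In a hidden Markov model with transition densities $f_t(x_t|x_{t-1})$
and likelihoods $g_t(y_t|x_t)$, the filtering problem is to compute moments
$\Theta_t=\int\varphi(x_t)p(x_t|y_{0:t})\,{\rm d}x_t$
of the current state given the observations.
Particle filters \cite{gordon,doucet} approximate them with $N$ weighted samples,
which are updated by Sampling Importance Resampling (SIR).
We study one such update. The observations and the previous weighted particles
$\{w_{t-1}^j,x_{0:t-1}^j\}_{j=1}^N$ are fixed throughout,
and all means and variances are conditional on them.

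\subsection{The classical and independent SIR algorithms}

A \emph{support} is a list of $N$ independent candidates
$\tilde{x}^j\sim q(\cdot|x_{t-1}^j)$, $1\leq j\leq N$,
where $q$ is the importance density.
To \emph{select} from it is to return $\tilde{x}^j$ with probability
\begin{equation}
\label{weights}
\tilde{w}^j\propto w_{t-1}^j
\frac{f_t(\tilde{x}^j|x_{t-1}^j)\,g_t(y_t|\tilde{x}^j)}{q(\tilde{x}^j|x_{t-1}^j)},
\qquad \sum_{j=1}^N\tilde{w}^j=1.
\end{equation}
Each algorithm below makes $N$ selections $x_t^1,\dots,x_t^N$
and estimates $\Theta_t$ by $\frac1N\sum_{i}\varphi(x_t^i)$.
Classical SIR makes all of them from a single support, which gives $\SIR$.
Independent SIR \cite{independent} draws a new support for each selection,
which gives $\ISIR$ at the price of $N^2$ candidates.

We assume only what is needed for these estimates and their means to exist:
the weights \eqref{weights} are almost surely well defined,
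and $\E|\varphi(x_t^1)|<\infty$.
States lie in a Euclidean space (any standard Borel space would do),
and $\varphi$ is real valued.

\subsection{The semi-independent SIR algorithm}

The semi-independent resampling (SR) scheme of Lamberti \emph{et al.} \cite{semi}
has a parameter $k\in\{0,\dots,N\}$.
Particle $x_t^i$ is selected from support $i$.
For $i\geq2$, this support is obtained from support $i-1$
by choosing a uniform $k$-element subset of $\{1,\dots,N\}$
and redrawing the candidates with these indices.
We denote the estimate by $\SR{k}$.
Thus $\SR{0}=\SIR$ and $\SR{N}=\ISIR$.

The main result of \cite{semi} is that the mean of $\SR{k}$ is constant in $k$
and its variance is nonincreasing.
The proof given there, which is the only one we know,
treats each pair of selections in turn.
It integrates out the two selections,
conditions on all the indices redrawn between them,
and conditions again on the surviving candidates
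to obtain a squared conditional expectation.
It then matches the index sequences for $k$ with those for $k-1$
and applies the Rao--Blackwell inequality.
The central step, that redrawing more variables lowers a covariance,
appears as a separate result in other settings,
e.g. \cite[Prop.~2.1]{kahale} and \cite[Sec.~6.1]{ahlberg}.

\subsection{Scope of the paper}

Our proof needs neither that covariance inequality nor the steps around it.
We do not track the candidates shared by two supports,
and we do not couple two values of $k$.
We compute the variance for one value of $k$,
and the only inequality left to check is that $\binom{N-k}{s}$
does not increase with $k$.

The tools are classical.
Random shifts modulo one go back to Cranley and Patterson \cite{cranley},
and computing the variance of a shifted average by Parseval's identity
is standard \cite{lecuyer,pilleboue}.
So is the Fourier analysis of random walks on groups \cite{diaconis}.
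It is also well known that partial redrawing acts diagonally on the
Hoeffding decomposition \cite{hoeffding}, \cite[Ch.~8]{odonnell}.
Formula \eqref{exact} below is a Fourier form of that fact,
although we do not use the decomposition.
Our contribution is to notice that the whole SR estimate, selections included,
is a randomly shifted average along a random walk.

Section \ref{walk} gives this description and states the results,
whose proofs are completed in the Appendix.
Section \ref{illustrations}, which the proofs do not use,
illustrates the variance formula.

\section{Semi-independent resampling as a random walk}
\label{walk}

\subsection{An additive form of the scheme}
\label{additive}

Let $\T=[0,1)$, with addition modulo one.
Any distribution on a standard Borel space is the image
of the uniform distribution on $\T$ under a measurable map
\cite[Lemma~3.22]{kallenberg}.
So we may generate candidate $j$ from a uniform seed $u_j$, $1\leq j\leq N$,
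and make the selection with one more seed $u_0$
by inverting the cumulative weights.
Let $G(u)$, $u=(u_0,\dots,u_N)\in\T^{N+1}$,
be the value of $\varphi$ at the selected particle.
The function $G$ is integrable and does not depend on $k$.

Adding $0$ to a seed keeps it.
Adding an independent uniform variable redraws it,
since the sum is uniform whatever the earlier seeds were.
So one step of SR adds to the seeds an independent copy
of the following vector $D$:
choose a uniform $k$-element subset $m$ of $\{1,\dots,N\}$,
take the coordinates in $\{0\}\cup m$ independent and uniform,
and set the others to $0$.
Hence, in distribution,
\begin{equation}
\label{shift}
\SR{k}=\frac1N\sum_{i=1}^N G(U+V^i),\quad V^i=D^2+\dots+D^i,
\end{equation}
where $V^1=0$, the $D^i$ are independent copies of $D$,
and $U$ is uniform on $\T^{N+1}$ and independent of them.

\subsection{Performance as a function of $k$}

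For $n=(n_0,\dots,n_N)\in\mathbb{Z}^{N+1}$, set
\[
e_n(u)=e^{2\pi\sqrt{-1}\,n\cdot u},\qquad
c_n=\int_{\T^{N+1}}G(u)\,e_n(-u)\,{\rm d}u .
\]
With $s=s(n)$ the number of nonzero entries among $n_1,\dots,n_N$, set also
\begin{equation}
\label{lambda}
\lambda_k(n)=
\begin{cases}
\binom{N-k}{s}\big/\binom{N}{s} & \text{if } n_0=0,\\
0 & \text{if } n_0\neq0.
\end{cases}
\end{equation}
As usual, $\binom{a}{b}=0$ for $b>a$, and $0^0=1$.

\begin{proposition}
\label{prop:1}
For $0\leq k\leq N$, the estimate $\SR{k}$ has mean $c_0$ and variance
\begin{equation}
\label{exact}
\var(\SR{k})=\frac1{N^2}\sum_{n\neq0}|c_n|^2\sum_{i,l=1}^N\lambda_k(n)^{|l-i|}.
\end{equation}
Consequently,
\begin{subequations}
\begin{align}
\E(\SR{k})&=\E(\ISIR)=\E(\SIR), \label{1a}\\
\var(\ISIR)&\leq\var(\SR{k})\leq\var(\SIR), \label{1b}\\
\var(\SR{k})&\leq\var(\SR{k-1})\quad(k\geq1). \label{1c}
\end{align}
\end{subequations}
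\end{proposition}

Relations \eqref{1a}--\eqref{1c} are Proposition~1 of \cite{semi}.
In \eqref{exact}, the model and $\varphi$ enter only through the $|c_n|^2$,
and $k$ only through the explicit numbers \eqref{lambda}.
Infinite variances are allowed.
For a vector valued $\varphi$ with finite second moments,
applying the proposition to every $a^T\varphi$
orders the covariance matrices in the same way.

\subsection{The parallelized version}

In the non-sequential variant (NSSR) of \cite{semi},
each support $i\geq2$ is obtained from support $1$, rather than $i-1$,
by redrawing $k$ uniformly chosen candidates.
Its estimate $\NSSR{k}$ is therefore the average in \eqref{shift}
with $V^1=0$ and $V^i=D^i$ for $i\geq2$.

\begin{proposition}
\label{prop:2}
For $0\leq k\leq N$, the variance of $\NSSR{k}$ is given by \eqref{exact}
with the exponent $|l-i|$ replaced by $\min(|l-i|,2)$. Moreover,
\begin{subequations}
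\begin{align}
\E(\NSSR{k})&=\E(\ISIR)=\E(\SIR), \label{2a}\\
\var(\ISIR)&\leq\var(\NSSR{k})\leq\var(\SIR), \label{2b}\\
\var(\NSSR{k})&\leq\var(\NSSR{k-1})\quad(k\geq1), \label{2c}\\
\var(\SR{k})&\leq\var(\NSSR{k}). \label{2d}
\end{align}
\end{subequations}
\end{proposition}

Relations \eqref{2a}--\eqref{2d} are Proposition~2 of \cite{semi},
which is stated there without proof.
The price of parallelization is thus that the powers of $\lambda_k(n)$
stop decaying at the square.

\section{Illustrations}
\label{illustrations}

\subsection{The two extreme schemes}

Let $n\neq0$. For $k=N$, the inner sum in \eqref{exact} equals $N$.
For $k=0$, it equals $N^2$ if $n_0=0$ and $N$ otherwise.
Now the $c_n$ with $n_0=0$ are the Fourier coefficients of $\int G\,{\rm d}u_0$,
which is the estimate before resampling,
$\SIS=\sum_j\tilde{w}^j\varphi(\tilde{x}^j)$.
So \eqref{exact} recovers the following identity of \cite{independent}:
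\[
\var(\SIR)=\var(\ISIR)+\frac{N-1}{N}\,\var(\SIS).
\]

\subsection{Intermediate values of $k$}

Let $k\geq1$ and $\rho=1-k/N$.
For $n\neq0$ we have $\lambda_k(n)\leq\rho$,
so the inner sum in \eqref{exact} is at most $N(1+\rho)/(1-\rho)$. Hence
\[
\var(\SR{k})\leq\Big(\frac{2N}{k}-1\Big)\var(\ISIR).
\]
(A bound of the same kind, for a scheme which redraws a random initial segment
of the variables, is \cite[Thm.~2.1]{kahale}.)
In particular $k=N/2$, which performed well in the simulations of \cite{semi},
loses at most a factor $3$ in conditional variance,
whatever the model and the number of particles.

\section{Conclusion}

In terms of its uniform seeds, semi-independent resampling is a random walk
on a torus, started from a uniform point.
One application of Parseval's identity gives the variance
of both the sequential and the parallelized scheme,
and all the variance comparisons of \cite{semi} then hold term by term.

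\appendix[Proofs of Propositions \ref{prop:1} and \ref{prop:2}]

We use Parseval's identity \cite[Ch.~VII]{stein} in the following form.
If $H$ is real and integrable on $\T^{N+1}$ with Fourier coefficients $h_n$,
then $\E H(U)=h_0$ and $\E[(H(U)-h_0)^2]=\sum_{n\neq0}|h_n|^2$,
the two sides being finite or infinite together.

\begin{IEEEproof}[Proof of Proposition \ref{prop:1}]
For fixed $V^1,\dots,V^N$, the function $H(u)=\frac1N\sum_iG(u+V^i)$
has coefficients $h_n=\frac{c_n}{N}\sum_ie_n(V^i)$.
In particular $h_0=c_0$, so the estimate has mean $c_0$ for every $k$.
This gives \eqref{1a}.
Averaging Parseval's identity over the $V^i$,
term by term since $|h_n|^2\geq0$, shows that the variance is
\begin{equation}
\label{parseval}
\sum_{n\neq0}\E|h_n|^2
=\frac1{N^2}\sum_{n\neq0}|c_n|^2\sum_{i,l=1}^N\E\,e_n(V^l-V^i).
\end{equation}

Since $\int_0^1e^{2\pi\sqrt{-1}\,av}\,{\rm d}v=0$ for every integer $a\neq0$,
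\[
\E\,e_n(D)=\Pr\big(n_j=0\text{ for all }j\in\{0\}\cup m\big).
\]
This probability is $0$ if $n_0\neq0$, and otherwise it is
$\binom{N-s}{k}/\binom{N}{k}=\binom{N-k}{s}/\binom{N}{s}$.
So it equals $\lambda_k(n)$.
Up to sign, $V^l-V^i$ is a sum of $|l-i|$ independent copies of $D$.
As $\lambda_k(n)$ is real, $\E\,e_n(V^l-V^i)=\lambda_k(n)^{|l-i|}$,
and \eqref{parseval} becomes \eqref{exact}.

By \eqref{lambda}, $\lambda_k(n)$ is nonnegative and nonincreasing in $k$.
This gives \eqref{1c}, and \eqref{1b} follows
because $k=0$ and $k=N$ are the classical and independent schemes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:2}]
The first paragraph of the previous proof applies to any $V^i$ independent of $U$.
It gives \eqref{2a} and \eqref{parseval}.
Write $\lambda=\lambda_k(n)$.
With $V^1=0$ and $V^i=D^i$ for $i\geq2$,
a term $\E\,e_n(V^l-V^i)$ with $i\neq l$ equals $\lambda$ if $1\in\{i,l\}$,
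and $\lambda^2$ otherwise.
So the inner sum in \eqref{parseval} is
\[
N+2(N-1)\lambda+(N-1)(N-2)\lambda^2 .
\]
This equals $\sum_{i,l}\lambda^{\min(|l-i|,2)}$,
because exactly $2(N-1)$ ordered pairs have $|l-i|=1$.
Then \eqref{2c} holds because $\lambda$ is nonnegative and nonincreasing in $k$,
and \eqref{2d} because $0\leq\lambda\leq1$.
For $k\in\{0,N\}$ we have $\lambda\in\{0,1\}$,
so the SR and NSSR variances agree, and \eqref{2b} follows from \eqref{2c}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{gordon}
N.~J. Gordon, D.~J. Salmond, and A.~F.~M. Smith,
``Novel approach to nonlinear/non-Gaussian Bayesian state estimation,''
\emph{IEE Proc. F}, vol.~140, no.~2, pp.~107--113, 1993.

\bibitem{doucet}
A.~Doucet, N.~de Freitas, and N.~Gordon, eds.,
\emph{Sequential Monte Carlo Methods in Practice}. Springer, 2001.

\bibitem{independent}
R.~Lamberti, Y.~Petetin, F.~Desbouvries, and F.~Septier,
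``Independent resampling sequential Monte Carlo algorithms,''
\emph{IEEE Trans. Signal Process.}, vol.~65, no.~20, pp.~5318--5333, 2017.
arXiv:1607.05758.

\bibitem{semi}
R.~Lamberti, Y.~Petetin, F.~Desbouvries, and F.~Septier,
``Semi-independent resampling for particle filtering,''
arXiv:1710.05407, 2017.

\bibitem{kahale}
N.~Kahal\'e,
``Randomized dimension reduction for Monte Carlo simulations,''
arXiv:1708.07466, 2017.

\bibitem{ahlberg}
D.~Ahlberg, M.~Hillairet, and E.~Toropova,
``Noise sensitivity in last-passage percolation,''
arXiv:2601.05361, 2026.

\bibitem{cranley}
R.~Cranley and T.~N.~L. Patterson,
``Randomization of number theoretic methods for multiple integration,''
\emph{SIAM J. Numer. Anal.}, vol.~13, no.~6, pp.~904--914, 1976.

\bibitem{lecuyer}
P.~L'Ecuyer and C.~Lemieux,
``Variance reduction via lattice rules,''
\emph{Management Science}, vol.~46, no.~9, pp.~1214--1235, 2000.

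\bibitem{pilleboue}
A.~Pilleboue, G.~Singh, D.~Coeurjolly, M.~Kazhdan, and V.~Ostromoukhov,
``Variance analysis for Monte Carlo integration,''
\emph{ACM Trans. Graph.}, vol.~34, no.~4, 2015.

\bibitem{diaconis}
P.~Diaconis,
\emph{Group Representations in Probability and Statistics}.
Institute of Mathematical Statistics, 1988.

\bibitem{hoeffding}
W.~Hoeffding,
``A class of statistics with asymptotically normal distribution,''
\emph{Ann. Math. Statist.}, vol.~19, no.~3, pp.~293--325, 1948.

\bibitem{odonnell}
R.~O'Donnell,
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{kallenberg}
O.~Kallenberg,
\emph{Foundations of Modern Probability}, 2nd~ed. Springer, 2002.

\bibitem{stein}
E.~M. Stein and G.~Weiss,
\emph{Introduction to Fourier Analysis on Euclidean Spaces}.
Princeton University Press, 1971.

\end{thebibliography}

\end{document}
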